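\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}

\title{\LARGE \bf Second Order Averaging on Two Periodic Time Scales without Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the recursive averaging theorem of Abdelgalil and Taha for high-amplitude systems that oscillate at the two frequencies $\sqrt{\omega}$ and $\omega$. The proof consists of one integration by parts, one shift of time, and one use of Gr\"onwall's inequality. It yields the error bound $C/\sqrt{\omega}$ on intervals of fixed length, with an explicit constant and uniformly in the initial time. We assume that the derivatives of the vector fields are locally bounded uniformly in the time variables, and that the averaged trajectories lie in a fixed ball. Both conditions are implicit in the original argument, and we show by example that the theorem is false if either is omitted.
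\end{abstract}

\section{Introduction}
Since the work of Krylov, Bogoliubov and Mitropolskii \cite{bm}, the usual justification of averaging has been a change of variables. One constructs a \textit{near-identity transform}, inverts it, estimates the remainder in the transformed equation, and compares trajectories \cite[Chapter 2]{svm}. At first order there are well known alternatives that work directly with integrals of the vector field. These go back to Gikhman, and they include the local averages of Eckhaus \cite[Chapter 4]{svm} and Artstein's comparison of integrals \cite{artstein}.

In control theory, attention turned to oscillations whose amplitude grows with their frequency. Kurzweil and Jarn\'ik \cite{kj}, and later Sussmann and Liu \cite{sl}, showed through integration by parts that Lie brackets govern the limiting motion. D\"urr et al.\ \cite{durr} brought this technique to extremum seeking, where it is paired with the \textit{practical stability} theory of Moreau and Aeyels \cite{ma}.

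When several fast time scales are present, it is customary to remove them one at a time, see for instance \cite{aekt}. Motivated by source seeking, Abdelgalil and Taha \cite{at} treated high-amplitude systems that are periodic in both $\sqrt{\omega}t$ and $\omega t$. Their proof invokes the second order averaging theorem to reach an intermediate system, and then the first order theorem to average that system. Abdelgalil and Poveda \cite{ap} proved a version for hybrid systems, stated without a rate, by means of a recursive change of variables. The recent nonsmooth second order theory in \cite{aes} also rests on near-identity transforms.

In this note, we prove the main theorem of \cite{at}, Theorem 2.1 there, without using any averaging theorem. The key observation is that a time shift of size $O(1/\sqrt{\omega})$ can advance both fast phases by any prescribed amounts, up to an error of the same size. Both phases can therefore be averaged at once. We make explicit two conditions that the printed statement leaves out: bounds on the derivatives of the vector fields that are uniform in the time variables, and a common bound on the averaged trajectories. Section \ref{sec:main} contains the proof and the resulting stability theorem, and Section \ref{sec:ex} shows that neither condition can be dropped.

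\section{Second Order Averaging without Recursion}\label{sec:main}
We study the initial value problem
\begin{equation}\label{eq:sys}
\dot x=\sqrt{\omega}\,f_1(x,t,\sqrt{\omega}t,\omega t)+f_2(x,t,\sqrt{\omega}t,\omega t)
\end{equation}
with $x(t_0)=x_0\in\mathbb{R}^n$, $t_0\in\mathbb{R}$ and $\omega>0$. The arguments of $f_i$ are denoted by $(x,t,\sigma,\tau)$, and $D$ is the Jacobian in $x$.

\begin{asmp}\label{asmp}
There are $T_1,T_2>0$ such that, for $i=1,2$:
\begin{itemize}
\item[A1] $f_i$ is $C^{3-i}$ in $(x,t,\sigma)$ for each fixed $\tau$;
\item[A2] $f_i$ is continuous on $\mathbb{R}^{n+3}$;
\item[A3] $f_i$ and the derivatives in A1 are bounded on $\mathcal{B}\times\mathbb{R}^3$ for every ball $\mathcal{B}\subset\mathbb{R}^n$;
\item[A4] $f_i$ is $T_1$-periodic in $\sigma$;
\item[A5] $f_i$ is $T_2$-periodic in $\tau$;
\item[A6] $\int_0^{T_2}f_1(x,t,\sigma,\tau)\,d\tau=0$ for all $(x,t,\sigma)$.
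\end{itemize}
\end{asmp}

\begin{rem}
This list differs from the one printed in \cite{at} in two places. The upper limit in A6 appears there as $T_1$, a misprint for the period in $\tau$. Also, A3 there mentions only $f_i$. Bounds on the derivatives are needed to apply the classical averaging theorems uniformly, and without them the result is false (Examples \ref{ex:t} and \ref{ex:tau}). They hold automatically if the derivatives are jointly continuous and the fields do not depend on $t$, as in the reduced source seeking model of \cite{at}.
\end{rem}

For a function $h(x,t,\sigma,\tau)$, let $\langle h\rangle(x,t)$ be its mean over $(\sigma,\tau)\in[0,T_1]\times[0,T_2]$. Put
\begin{align*}
u(x,t,\sigma,\tau)&=\int_0^\tau f_1(x,t,\sigma,s)\,ds,\\
[u,f_1]&=(Df_1)u-(Du)f_1 .
\end{align*}
In this notation, the averaged system of \cite{at} reads
\begin{equation}\label{eq:avg}
\dot{\bar x}=\bar f(\bar x,t),\qquad \bar f=\big\langle \tfrac12[u,f_1]+f_2\big\rangle,
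\end{equation}
with $\bar x(t_0)=x_0$. Its trajectories approximate those of \eqref{eq:sys} in the following sense.

\begin{thm}\label{thm:main}
Let Assumption \ref{asmp} hold, and let $R,t_f>0$. There are $C,\omega_0>0$, independent of $t_0$ and $x_0$, with the following property. If $\bar x$ is a trajectory of \eqref{eq:avg} with $\|\bar x\|\le R$ on $[t_0,t_0+t_f]$, then for every $\omega>\omega_0$ the system \eqref{eq:sys} has a unique trajectory from $x_0$ on this interval, and
\begin{equation}\label{eq:bound}
\|x(t)-\bar x(t)\|\le C/\sqrt{\omega},\qquad \forall t\in[t_0,t_0+t_f].
\end{equation}
\end{thm}

\begin{proof}
Let $\varepsilon=1/\sqrt{\omega}\le1$. We show that $x$ and $\bar x$ satisfy the same integral equation up to $O(\varepsilon)$, with a Lipschitz constant that does not depend on $\varepsilon$. Define
\begin{gather*}
g=f_2-(Du)f_1-\partial_\sigma u,\qquad r=(Du)f_2+\partial_t u,\\
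G(x,s)=g(x,s,s/\varepsilon,s/\varepsilon^2).
\end{gather*}

The first derivatives of $f_1$ in $(x,t,\sigma)$ are jointly continuous, since by A3 they are locally uniform limits of difference quotients. Hence $u$ is $C^1$. By A4--A6 it is periodic in $\sigma$ and $\tau$, so it need only be estimated for $\tau\in[0,T_2]$. Let $\mathcal{B}=\{\|x\|\le R+1\}$. By A3 there is $L\ge1$ such that, on $\mathcal{B}\times\mathbb{R}^3$, the functions $u,g,r$ are bounded by $L$ and $g$ is $L$-Lipschitz in each of $x$, $t$ and $\sigma$. Moreover, $\partial_\tau u=f_1$ gives
\[
g=\tfrac12[u,f_1]+f_2-\tfrac12\partial_\tau\big((Du)u\big)-\partial_\sigma u .
\]
Derivatives of periodic functions have zero mean, so
\begin{equation}\label{eq:mean}
\langle g\rangle=\bar f .
\end{equation}
In what follows, $t\in[t_0,t_0+t_f]$ and $T=T_1+T_2$.

\subsubsection*{Step I (the original trajectory)}
Along a trajectory of \eqref{eq:sys}, the chain rule gives
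\[
\frac{d}{dt}(x-\varepsilon u)=g-\varepsilon r,
\]
where $u,g,r$ are evaluated at $(x(t),t,t/\varepsilon,t/\varepsilon^2)$. Therefore, as long as $x$ stays in $\mathcal{B}$,
\begin{equation}\label{eq:I}
\Big\|x(t)-x_0-\int_{t_0}^tG(x(s),s)\,ds\Big\|\le C_1\varepsilon,
\end{equation}
where $C_1=L(2+t_f)$.

\subsubsection*{Step II (the averaged trajectory)}
Extend $\bar x$ as a constant beyond $t_0+t_f$. By \eqref{eq:mean}, it is $L$-Lipschitz. For $(a,b)\in[0,T_1]\times[0,T_2]$, set
\[
H_{a,b}(s)=g\big(\bar x(s),\,s,\,s/\varepsilon+a,\,s/\varepsilon^2+b\big),
\]
so that $H_{0,0}(s)=G(\bar x(s),s)$. Let $\delta$ be the least number with $\delta\ge\varepsilon a$ and $\delta/\varepsilon^2\equiv b \pmod{T_2}$. Then
\[
0\le\delta/\varepsilon-a\le\varepsilon T_2,\qquad 0\le\delta\le\varepsilon T.
\]
Thus a time shift by $\delta$ advances the phase $\tau$ by exactly $b$ modulo $T_2$, and the phase $\sigma$ by $a$ up to $\varepsilon T_2$. Consequently,
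\begin{align*}
\|H_{a,b}(s)-H_{0,0}(s+\delta)\|&\le L(L\delta+\delta+\varepsilon T_2)\\
&\le LT(L+2)\varepsilon .
\end{align*}
Shifting $H_{0,0}$ by $\delta$ changes its integral over $[t_0,t]$ by at most $2L\delta$. Hence
\[
\Big\|\int_{t_0}^tH_{a,b}(s)\,ds-\int_{t_0}^tH_{0,0}(s)\,ds\Big\|\le C_2\varepsilon,
\]
where $C_2=LT\big(2+(L+2)t_f\big)$. Now take the mean over $(a,b)$. By periodicity and \eqref{eq:mean}, the mean of $H_{a,b}(s)$ is $\bar f(\bar x(s),s)=\dot{\bar x}(s)$, and so
\begin{equation}\label{eq:II}
\Big\|\bar x(t)-x_0-\int_{t_0}^tG(\bar x(s),s)\,ds\Big\|\le C_2\varepsilon .
\end{equation}

\subsubsection*{Step III (comparison)}
The right-hand side of \eqref{eq:sys} is continuous and locally Lipschitz in $x$, so there is a unique maximal trajectory from $x_0$. As long as it stays in $\mathcal{B}$, the estimates \eqref{eq:I} and \eqref{eq:II} give
\[
\|x(t)-\bar x(t)\|\le(C_1+C_2)\varepsilon+L\int_{t_0}^t\|x(s)-\bar x(s)\|\,ds,
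\]
and Gr\"onwall's inequality yields
\[
\|x(t)-\bar x(t)\|\le C\varepsilon,\qquad C=(C_1+C_2)e^{Lt_f}.
\]
Take $\omega_0=C^2>1$. For $\omega>\omega_0$ we have $C\varepsilon<1$, so there is no first time in $[t_0,t_0+t_f]$ at which $\|x\|=R+1$. The trajectory therefore stays in $\mathcal{B}$, exists on the whole interval, and satisfies \eqref{eq:bound}.
\end{proof}

\begin{rem}
The theorem in \cite{at} is phrased for a compact set $\mathcal{K}$ such that $\bar x$ exists on $[t_0,t_0+t_f]$ for all $x_0\in\mathcal{K}$ and $t_0\in\mathbb{R}$. The proof there asserts, and then uses, that all these trajectories lie in one compact set. Choosing $R$ to bound that set gives exactly the conclusion of \cite{at}. Such a set exists by continuous dependence on initial data if $\bar f$ is constant or periodic in $t$, or if $t_0$ is confined to a compact interval. It also exists under the hypothesis of Theorem \ref{thm:stab}. In general it has to be assumed (Example \ref{ex:R}).
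\end{rem}

\begin{rem}
Step I is the integration by parts familiar from \cite{kj,sl,durr}. The term $\varepsilon u$ is the leading term of the classical near-identity transform, but nothing has to be inverted or expanded here. Step III is the standard comparison of integrals, cf.\ \cite{artstein}. Step II adapts the translation proof of the Riemann--Lebesgue lemma, and is related to local averaging \cite[Chapter 4]{svm}. Weak limits of functions with several small scales, and their rates, are studied in \cite{tassa}. What we add is the use of a single shift for both phases along the averaged trajectory. This removes the intermediate system and both averaging theorems from the proof in \cite{at}, and leaves one comparison of trajectories in place of two.
\end{rem}

The stability theorem of \cite{at} now follows by the usual restarting argument \cite{ma}, which we include for completeness. Let $|x|_{\mathcal{S}}$ be the distance from $x$ to a set $\mathcal{S}$. We express the stability notions through a function $\beta$ of class $\mathcal{KL}$.

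\begin{thm}\label{thm:stab}
Let Assumption \ref{asmp} hold, and let the compact set $\mathcal{S}$ be globally uniformly asymptotically stable for \eqref{eq:avg}, that is, $|\bar x(t)|_{\mathcal{S}}\le\beta(|x_0|_{\mathcal{S}},t-t_0)$ for all $x_0$ and all $t\ge t_0$. Then $\mathcal{S}$ is semi-globally practically uniformly asymptotically stable for \eqref{eq:sys}: for all $\Delta,\nu>0$ there is $\omega^*$ such that
\[
|x(t)|_{\mathcal{S}}\le\beta(|x_0|_{\mathcal{S}},t-t_0)+\nu
\]
whenever $\omega>\omega^*$, $|x_0|_{\mathcal{S}}\le\Delta$ and $t\ge t_0$.
\end{thm}

\begin{proof}
Choose $\eta\in(0,\Delta]$ with $\beta(\eta,0)+\eta\le\nu$, and then $t_f>0$ with $\beta(\Delta,t_f)\le\eta/2$. Averaged trajectories that start within $\Delta$ of $\mathcal{S}$ stay in a fixed ball. For large $\omega$, Theorem \ref{thm:main} therefore bounds the averaging error by $\eta/2$ on every interval of length $t_f$ that begins with $|x|_{\mathcal{S}}\le\Delta$. This proves the claim on $[t_0,t_0+t_f]$, and gives $|x(t_0+t_f)|_{\mathcal{S}}\le\eta$. If such an interval begins with $|x|_{\mathcal{S}}\le\eta$, then $|x|_{\mathcal{S}}\le\beta(\eta,0)+\eta/2\le\nu$ throughout it, and $|x|_{\mathcal{S}}\le\eta$ at its end. Induction completes the proof.
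\end{proof}

\section{Examples}\label{sec:ex}
We take $n=1$, $T_1=T_2=2\pi$ and $t_f=1$ throughout. The first three examples have $f_1=0$. They satisfy the hypotheses of \cite[Theorem 2.1]{at} as literally printed, and they violate its conclusion. The fourth concerns the rate.

\begin{exmp}\label{ex:t}
Let $f_2=\cos(t^2-\sigma)$, which is smooth and bounded, but whose derivative in $t$ is unbounded. Here $\bar f=0$. For $\omega=8\pi k$ with $k$ a positive integer, and $t_0=\sqrt{\omega}/2$, we have $t^2-\sqrt{\omega}t=(t-t_0)^2-2\pi k$. Hence
\[
x(t_0+1)-\bar x(t_0+1)=\int_0^1\cos(s^2)\,ds\ge\cos1
\]
for every $k$, and the error does not tend to zero uniformly in $t_0$.
\end{exmp}

\begin{exmp}\label{ex:tau}
Let $\varphi$ be smooth and bounded, with $\varphi(0)=0$ and $\varphi=1$ on $[1,\infty)$. Let
\[
f_2=\varphi\big(x/(1-\cos\tau)^2\big)\sin\tau,
\]
with $f_2=0$ where $\cos\tau=1$. This field is bounded, continuous, and smooth in $x$ for each $\tau$, but its derivative in $x$ is not bounded uniformly in $\tau$. It is odd in $\tau$, so $\bar f=0$. For $t_0=x_0=0$, both $x=0$ and $x=(1-\cos\omega t)/\omega$ solve \eqref{eq:sys} as long as $1-\cos\omega t\le1/\omega$. Thus uniqueness fails for every $\omega$.
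\end{exmp}

\begin{exmp}\label{ex:R}
Let $f_2=(\tanh t+\sin\sigma)x^2$, which satisfies Assumption \ref{asmp}, and let $x_0=1$. The function $\theta(t)=1-\int_{t_0}^t\tanh s\,ds$ is positive on $[t_0,t_0+1]$, so $\bar x=1/\theta$ exists there for every $t_0$. These trajectories have no common bound, since $\theta(t_0+1)\to0$ as $t_0\to\infty$. The trajectory of \eqref{eq:sys} satisfies
\[
1/x(t)=\theta(t)-\int_{t_0}^t\sin(\sqrt{\omega}s)\,ds .
\]
Let $\sqrt{\omega}$ be any odd multiple of $\pi$, and let $t_0$ be an even integer. At $t=t_0+1$ the right-hand side equals $\theta(t_0+1)-2/\sqrt{\omega}$, which is negative for large $t_0$. Then $x$ escapes to infinity before $t_0+1$.
\end{exmp}

\begin{exmp}
Let $f_1=\cos\tau$, $f_2=0$ and $t_0=0$. Then $x(t)-\bar x(t)=\sin(\omega t)/\sqrt{\omega}$, so the order in \eqref{eq:bound} cannot be improved.
\end{exmp}

\section{Conclusion}
We proved the recursive averaging theorem of \cite{at} directly, with the sharp rate and an explicit constant, under uniform bounds on the derivatives of the vector fields and on the averaged trajectories. An integration by parts removes the high amplitude, and a single time shift accounts for both periodic time scales. The practical stability theorem follows. The singular perturbation and source seeking results that \cite{at} builds on these two theorems were not revisited.

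\end{document}
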